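# The Single-Letter Region of the Binary Doubly-Dirty MAC: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philosof and Zamir showed that random binning falls short of capacity on the noiseless binary doubly-dirty multiple access channel (MAC) with independent uniform interferences. Under a common Hamming weight constraint $q\le 1/2$, the sum capacity is $H_b(q)$, whereas the single-letter Gel'fand–Pinsker region with time sharing reaches only the least concave majorant of $\max\{0,2H_b(q)-1\}$. The hard part of their result is the upper bound on this region, which they derive through five lemmas. We obtain it from one observation: a function of a single bit is either constant or invertible. The proof of the bound involves no optimization, differentiation or numerical estimate. It also determines the region for unequal constraints $q_1,q_2\le 1/2$, where the rate loss is positive exactly when $0<q_1,q_2<1/2$.

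**Index Terms:** Multi-user information theory, dirty paper coding, random binning, linear binning, Shannon strategies.

## I. Introduction

Consider two users who share the binary channel

$$Y=X_1\oplus X_2\oplus S_1\oplus S_2, \tag{1}$$

where $\oplus$ is addition in $\mathbb Z_2$. The interferences $S_1,S_2$ are independent Bernoulli$(1/2)$ variables, drawn afresh at each channel use. User $i$ sees its message $W_i$, of rate $R_i$, and the whole sequence $S_i^n$. It then sends a word $X_i^n$ of Hamming weight at most $nq_i$, where $0\le q_i\le 1/2$. The receiver sees only $Y^n$. This is the binary *doubly-dirty MAC* of Philosof and Zamir [1], a two-user relative of Costa's dirty paper channel [2]. Throughout, rates are nonnegative, logarithms are to base 2, $H_b$ is the binary entropy function, and $[x]^+\triangleq\max\{0,x\}$.

A natural scheme lets each user apply Gel'fand–Pinsker random binning [3]. It is specified by a *test channel* $P(u_1,x_1|s_1)P(u_2,x_2|s_2)$ with finite auxiliary alphabets. Jafar [4] showed that it achieves the pentagon

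$$
\begin{aligned}
R_1&\le I(U_1;Y|U_2)-I(U_1;S_1),\\
R_2&\le I(U_2;Y|U_1)-I(U_2;S_2),\\
R_1+R_2&\le I(U_1,U_2;Y)-I(U_1;S_1)-I(U_2;S_2).
\end{aligned}\tag{2}
$$

Time sharing among these pentagons gives the region $\mathcal R_{BSL}$, called in [1] the "best known single-letter" region.

The main result of [1] evaluates $\mathcal R_{BSL}$ for $q_1=q_2$ and shows that linear codes do better. It is a channel coding counterpart of the Körner–Marton example [5]. Most of the work lies in the upper bound on $\mathcal R_{BSL}$ [1, Appendix II]. There the bound is reduced to a maximization over a pair of Z-channels. The range of $q$ is then split at a threshold obtained from a quartic equation, and the two ranges are treated by calculus and a numerical comparison. Later work on coset codes for such channels [6], [7] quotes the result and refers to Philosof and Zamir for the proof. We know of no simpler proof in the literature.

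In this paper we avoid the maximization. We first make each input a deterministic function of the auxiliary variable and the user's own interference bit. For each value of the auxiliary variable, a user then either cancels its interference or passes it to the output. If either user passes it, that value contributes at most zero to the bound on the rate sum. If both cancel, it contributes at most the sum of the two input entropies minus one bit. Averaging gives the theorem, for equal or unequal constraints.

The ingredients are classical. Deterministic strategies go back to Shannon [8] and to [3], and the reduction to them is the functional representation lemma [9, Appendix B], which we prove in the form needed. Wyner and Ziv [10] sorted auxiliary letters by whether a function depends on a binary side information; see also [11] for the dual embedding problem. Closest to our argument is that of Heidari, Shirani and Pradhan [12, Appendix C]. For a doubly-dirty MAC over $\mathbb Z_4$, they sort auxiliary letters by the number of values that input plus interference can take, and obtain an upper bound with numerical help. The outer steps of our converse, namely bounding $H(Y)$ by one bit and averaging under an envelope, are as in [1], and so are both coding schemes. Our contribution is to show that for the channel (1) the two-way sorting is already tight, so that it replaces all the remaining analysis.

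Section II recalls the capacity region, with a proof to keep the comparison self-contained. Section III contains the new proof for $\mathcal R_{BSL}$ and deduces the rate loss. Section IV concludes.

## II. The Capacity Region

**Theorem 1** ([1, Theorem 1]). *For $0\le q_1,q_2\le 1/2$, the capacity region of the channel (1) is*

$$\mathcal C(q_1,q_2)=\Big\{(R_1,R_2):R_1+R_2\le\min\{H_b(q_1),H_b(q_2)\}\Big\}. \tag{3}$$

*Proof.* ***The converse part:*** Let $W=(W_1,W_2)$. Given $(W,S_1^n)$, the word $X_1^n$ is known, so $Y^n$ and $X_2^n$ determine $S_2^n$. Hence

$$n=H(S_2^n|W,S_1^n)\le H(Y^n|W)+H(X_2^n)\le H(Y^n|W)+nH_b(q_2),$$

where the last step holds because at most $2^{nH_b(q_2)}$ words satisfy the weight constraint. Since $H(Y^n)\le n$, we get $I(W;Y^n)\le nH_b(q_2)$. The same holds with $q_1$, and Fano's inequality gives the bound in (3).

***The direct part:*** Let $q=\min\{q_1,q_2\}$, which we may assume positive, and let $B$ be the set of words of weight at most $nq$. There is a binary $m\times n$ matrix $\mathbf H$, with $m\ge nH_b(q)-o(n)$, that maps $B$ onto $\mathbb Z_2^m$. This standard fact on covering codes is proved in the Appendix.

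Divide the $m$ coordinates between the users in any proportion. User $i$ forms $\mathbf v_i\in\mathbb Z_2^m$ by writing its message in its own coordinates and zeros elsewhere. It sends a word $\mathbf x_i\in B$ with $\mathbf H\mathbf x_i=\mathbf v_i\oplus\mathbf H\mathbf s_i$. The receiver reads both messages from $\mathbf H\mathbf y=\mathbf v_1\oplus\mathbf v_2$. $\square$

## III. The Single-Letter Region and Its Rate Loss

**Definition 1.** Take finitely many test channels, a rate pair in the pentagon (2) of each, and time-sharing weights under which the average of $EX_i$ is at most $q_i$ for $i=1,2$. The region $\mathcal R_{BSL}(q_1,q_2)$ is the closure of the set of averaged rate pairs obtained in this way.

The constraints are thus imposed after time sharing, as in the achievability argument of [1]. Imposing them on each test channel separately can only shrink the region, so the converse below covers that convention too.

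Let

$$g(a_1,a_2)\triangleq\big[H_b(a_1)+H_b(a_2)-1\big]^+,\qquad 0\le a_1,a_2\le 1/2 .$$

Following [1], we write u.c.e. (upper convex envelope) for the least concave majorant. The u.c.e. of $g$ is

$$\overline g(q_1,q_2)=\max\big\{E\,g(A_1,A_2):\ EA_1\le q_1,\ EA_2\le q_2\big\}, \tag{4}$$

where $(A_1,A_2)$ ranges over random pairs with finitely many values in $[0,1/2]^2$. The usual formula has $EA_i=q_i$. Inequalities give the same value, since moving $A_i$ towards $1/2$ cannot decrease $g$. The maximum is attained because the convex hull of the graph of $g$ is compact.

**Theorem 2.** *For the channel (1) and $0\le q_1,q_2\le 1/2$,*

$$\mathcal R_{BSL}(q_1,q_2)=\big\{(R_1,R_2):R_1+R_2\le\overline g(q_1,q_2)\big\}. \tag{5}$$

*In particular, for equal constraints,*

$$\mathcal R_{BSL}(q,q)=\Big\{(R_1,R_2):R_1+R_2\le \mathrm{u.c.e.}\big[2H_b(q)-1\big]^+\Big\}, \tag{6}$$

*where the envelope is taken over $q\in[0,1/2]$.*

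Statement (6) is Theorem 2 of [1].

*Proof.* ***The direct part:*** Fix $(a_1,a_2)$ with $g(a_1,a_2)>0$. Let $X_i\sim\text{Bernoulli}(a_i)$ be independent of $S_i$, and let $U_i=X_i\oplus S_i$. Then $U_1,U_2$ are independent and uniform, $Y=U_1\oplus U_2$, and $I(U_i;S_i)=1-H_b(a_i)$. So (2) reads

$$R_1\le H_b(a_1),\qquad R_2\le H_b(a_2),\qquad R_1+R_2\le g(a_1,a_2),$$

and the third inequality implies the first two. If $g(a_1,a_2)=0$, the pair $(0,0)$ is obtained at no cost from $X_i=U_i=0$. Time sharing according to a maximizer of (4) gives the whole triangle (5).

***The converse part:*** Fix a test channel, and write $U=(U_1,U_2)$ and $S=(S_1,S_2)$.

We first move the randomness of the inputs into the auxiliary variable. Given $(U,S)$, draw four independent bits $F_i(s)$, for $i\in\{1,2\}$ and $s\in\{0,1\}$, where $F_i(s)$ has the law $P_{X_i|U_i,S_i}(\cdot\,|U_i,s)$. Any law may be used where this is undefined. Setting $X_i=F_i(S_i)$ reproduces the joint law of $(U,S,X_1,X_2)$. Let $T\triangleq(U,F_1,F_2)$. The law of $(F_1,F_2)$ given $(U,S)$ depends only on $U$, and the pairs $(U_1,S_1)$ and $(U_2,S_2)$ are independent. Therefore

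$$I(T;S)=I(U;S)=I(U_1;S_1)+I(U_2;S_2). \tag{7}$$

Every rate pair in the pentagon (2) now satisfies

$$
\begin{align}
R_1+R_2&\le I(T;Y)-I(T;S) \tag{8}\\
&=H(Y)-H(S)+H(S|Y,T) \tag{9}\\
&\le H(S|Y,T)-1, \tag{10}
\end{align}
$$

where (8) uses (7) and $I(U;Y)\le I(T;Y)$; (9) holds because $Y$ is a function of $(T,S)$, so that $H(S|T)=H(Y|T)+H(S|Y,T)$; and (10) uses $H(Y)\le1$ and $H(S)=2$.

Now condition on $T=t$, and let $a_i(t)\triangleq\min\{P(X_i=1|T=t),\,1/2\}$. The maps $s\mapsto F_i(s)\oplus s$, which take $S_i$ to $X_i\oplus S_i$, are then fixed. Being maps from $\mathbb Z_2$ to itself, each is either invertible or constant.

* **One of the maps is invertible**, say that of user 1. Then $Y$ and $S_2$ determine $X_1\oplus S_1$, and hence $S_1$. So $H(S|Y,T=t)\le H(S_2|T=t)\le 1$.
* **Both maps are constant.** Then each $X_i$ determines $S_i$. So $H(S|Y,T=t)\le H(X_1,X_2|T=t)\le H_b(a_1(t))+H_b(a_2(t))$.

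In both cases $H(S|Y,T=t)-1\le g(a_1(t),a_2(t))$. Averaging over $t$ and using (10), we find that $A_i\triangleq a_i(T)$ satisfy

$$R_1+R_2\le E\,g(A_1,A_2),\qquad EA_i\le EX_i,\quad i=1,2. \tag{11}$$

When several test channels are time-shared, mix their pairs $(A_1,A_2)$ with the same weights. By (11) the mixture is admissible in (4), and the averaged rate sum is at most $\overline g(q_1,q_2)$. This bound persists under closure, which proves (5).

Finally, let $q_1=q_2=q$. Replacing both $A_1$ and $A_2$ by $(A_1+A_2)/2$ preserves the constraints in (4), and it does not decrease $g$ because $H_b$ is concave. We may therefore take $A_1=A_2$ in (4), which gives (6). $\square$

**Corollary 1.** *For $0\le q_1,q_2\le1/2$, the inclusion $\mathcal R_{BSL}(q_1,q_2)\subseteq\mathcal C(q_1,q_2)$ is strict if and only if $0<q_1,q_2<1/2$.*

*Proof.* Assume $q_1\le q_2$, and let $(A_1,A_2)$ attain (4). Then

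$$\overline g(q_1,q_2)=E\,g(A_1,A_2)\le E\,H_b(A_1)\le H_b(q_1).$$

Suppose that $q_1>0$ and that equality holds throughout. Since $H_b$ is strictly concave and increasing on $[0,1/2]$, the last step forces $A_1=q_1$ almost surely. The preceding step then forces $A_2=1/2$ almost surely, so $q_2=1/2$. Conversely, if $q_1=0$ or $q_2=1/2$, then already $g(q_1,q_2)=H_b(q_1)$. $\square$

The explicit form of (6) given in [1] is also quickly recovered. The tangent to the concave function $2H_b-1$ at a point $q$ meets the vertical axis at height $-2\log(1-q)-1$. It therefore passes through the origin when $q=q^*\triangleq1-1/\sqrt2$. The envelope follows this tangent up to $q^*$ and the curve afterwards:

$$
\overline g(q,q)=\begin{cases}C^*q, & 0\le q\le q^*,\\[2pt] 2H_b(q)-1, & q^*\le q\le 1/2,\end{cases}
\qquad C^*=2H_b'(q^*)=2\log(1+\sqrt2).
$$

It is instructive to see why the maximization of [1] has disappeared. That proof conditions on $U$ alone, so $S_i$ and $X_i\oplus S_i$ may be linked by an arbitrary noisy binary channel. For small weights such channels can contribute more than $g$, and the excess must be shown to stay below the envelope. But a noisy channel is a mixture of deterministic maps, and the envelope already accounts for mixtures. Once the maps are included in $T$, the function $g$ itself bounds every term.

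## IV. Summary

We evaluated the single-letter binning region of the noiseless binary doubly-dirty MAC by a two-case argument. The rate sum is at most the residual uncertainty about the two interference bits, minus one bit. A value of the auxiliary variable can contribute a positive amount only if both users cancel their interference, and then this uncertainty is limited by the entropy of the inputs. This recovers the theorem of Philosof and Zamir and extends it to unequal input constraints. The argument relies on the binary alphabet, and it does not address the conjecture of [1] on the Gaussian channel.

## Appendix: Existence of the Covering Matrix

We give the classical greedy argument for linear covering codes; see [13]. It is used only in Theorem 1. Recall that $|B|=2^{nH_b(q)-o(n)}$.

For a subspace $L\subseteq\mathbb Z_2^n$, let $\delta(L)$ be the fraction of words outside $L+B$. A word $\mathbf y$ lies outside $L+\{\mathbf 0,\mathbf z\}+B$ exactly when both $\mathbf y$ and $\mathbf y\oplus\mathbf z$ lie outside $L+B$. Hence the average of $\delta(L+\{\mathbf 0,\mathbf z\})$ over all $\mathbf z$ is $\delta(L)^2$. Starting from $L=\{\mathbf 0\}$ and adjoining the best $\mathbf z$ at each of $k$ steps, we reach a subspace of dimension at most $k$ with

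$$\delta(L)\le\big(1-2^{-n}|B|\big)^{2^k}\le e^{-2^{k-n}|B|}.$$

For $k=\lceil\log(n2^n/|B|)\rceil$ this is at most $e^{-n}<2^{-n}$, so $L+B=\mathbb Z_2^n$. A full-rank parity check matrix $\mathbf H$ of $L$ has $m\ge n-k=nH_b(q)-o(n)$ rows and maps $B$ onto $\mathbb Z_2^m$. $\square$
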